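# An upper bound theorem for density landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a positively weighted sum of $N$ Gaussians with a common scale in $\mathbb R^m$, with $m$ fixed. We ask how many Gaussians of that scale are needed for their maximum to approximate $f$ within a factor $e^\epsilon$ on all of $\mathbb R^m$. For large $N$ and small $\epsilon$, the worst case has order $N^{(m+1)/2}\epsilon^{-m/2}$ when $m$ is odd, and $N\epsilon^{-1}\log\min(N,1/\epsilon)$ in the plane. For even $m\ge4$ we determine it up to a power of this logarithm. We also approximate the persistent homology of $-\log f$ within $\epsilon\le1$, at all levels, by a filtered complex with $O(N^{\lceil m/2\rceil}\epsilon^{-m})$ simplices. The exponent of $N$ is optimal.

## 1 Introduction

Given points $x_1,\dots,x_N\in\mathbb R^m$, weights $a_i>0$ and a scale $h>0$, consider the kernel density estimator

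$$f(x)=\sum_{i=1}^N a_i\exp(-\|x-x_i\|^2/2h^2).$$

Its landscape is the family of superlevel sets $f^{-1}[e^{-a},\infty)$. Carlsson and Carlsson [6, 7] model this family by replacing the sum with a maximum,

$$g(x)=\max_{1\le j\le n}b_j\exp(-\|x-z_j\|^2/2h^2),\qquad g\le f\le e^\epsilon g.\tag{1}$$

The superlevel sets of $g$ are unions of balls, so a weighted alpha complex on the *landmarks* $z_j$ computes their homology. In [6], the inequalities (1) are obtained above a density cutoff, and the bound on $n$ depends on both $f$ and the cutoff.

The obstacle identified there is the size of the model. For unions of balls this is understood: by McMullen's upper bound theorem [19], a generic alpha complex on $N$ points has $O(N^{\lceil m/2\rceil})$ simplices. Sums of Gaussians are less well behaved. They can have more modes than centers [14], and the bound on their number of modes in [2] is exponential in $N^2$ (see [20] for refinements). We prove that at any fixed relative accuracy they nevertheless obey the upper bound theorem, with no cutoff and no condition on the centers, weights or scale.

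Let $n(f,\epsilon)$ be the least $n$ for which (1) can hold on all of $\mathbb R^m$, and let $n_m(N,\epsilon)$ be its supremum over all $f$ with $N$ terms. Throughout, $C$ and $c$ are positive constants depending only on $m$, and

$$L=\log\big(2+\min(N,1/\epsilon)\big).$$

**Theorem A.** *For all $N\ge1$ and $0<\epsilon\le1$,*

$$n_m(N,\epsilon)\le C\,N^{\lceil m/2\rceil}\epsilon^{-m/2}\cdot\begin{cases}1&m\text{ odd},\\ L&m=2,\\ L^{m/2+1}&m\ge4\text{ even}.\end{cases}$$

*For $N\ge C$ and $\epsilon\le c$, even if the weights $a_i$ are required to be equal,*

$$n_m(N,\epsilon)\ge c\,N^{\lceil m/2\rceil}\epsilon^{-m/2}\cdot\begin{cases}1&m\text{ odd},\\ L&m\text{ even}.\end{cases}$$

The bounds match in the plane and in every odd dimension. For even $m\ge4$ a logarithm is necessary, but we do not determine its power.

By the nerve theorem [3], the alpha complex on these landmarks is interleaved with the landscape at every level. When $m\ge3$, however, a bound on its vertices is not an equally good bound on its simplices. A second construction controls those.

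**Theorem B.** *For every $f$ with $N$ terms and every $0<\epsilon\le1$, there is a filtered simplicial complex $Y$ with at most $CN^{\lceil m/2\rceil}\epsilon^{-m}$ simplices and an interleaving*

$$H_*(Y(a))\to H_*(f^{-1}[e^{-a},\infty))\to H_*(Y(a+\epsilon)),\qquad a\in\mathbb R.$$

*In particular, $-\log f$ has at most that many bars longer than $\epsilon$, counting all degrees. There are equally weighted $f$ with at least $cN^{\lceil m/2\rceil}$ such bars.*

The upper bounds are obtained as follows.

1. We apply the Gaussian fit of [6] to a trimmed part of the sum. This turns landmark selection into a packing problem for posterior distributions on the data.
2. We bound the packing by the number of vertices in a random hyperplane arrangement.
3. We compare these with the vertices of a randomly weighted power diagram, and count the latter by a weighted form of the upper bound theorem.
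4. For Theorem B, we triangulate one level of a similar arrangement.

That $n(f,\epsilon)$ is finite follows from Calafiore, Gaubert and Possieri [5], without a rate. The factor $\epsilon^{-m/2}$ is familiar from the approximation of a convex body [11], but here the domain is unbounded and the constant must be uniform in $f$. Coresets [22] give additive errors, which say nothing about levels below the error. Our sampling arguments adapt those of Clarkson and Shor [10] and Chazelle and Friedman [9], and are related to shallow packing lemmas [12].

Section 3 proves the upper bounds and Section 4 gives the extremal examples. As a by-product, Section 4.4 reduces a bound of [4] on the real zeros of random sparse polynomial systems from order $N^m$ to order $N^{\lceil m/2\rceil}$, up to logarithms when $m$ is even.

## 2 Notation and preliminaries

### 2.1 Kernel density estimation

Except in Section 4, we rescale so that $h=1$. Write

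$$\log f(x)=F(x)-\|x\|^2/2,\qquad F=\log\sum_ie^{\ell_i},\qquad \ell_i(x)=\langle x,x_i\rangle+\log a_i-\|x_i\|^2/2.$$

The function $F$ is convex. The *posterior* at $x$ is the probability vector $p_i(x)=e^{\ell_i(x)-F(x)}$. We use the Hellinger distance

$$\operatorname{hel}(x,y)=\big\|\sqrt{p(x)}-\sqrt{p(y)}\big\|_2$$

and the standard inequality

$$\|\sqrt q-\sqrt p\|_2^2\le \mathrm{KL}(q\|p)=\sum_iq_i\log(q_i/p_i).\tag{2}$$

Let $\operatorname{Pack}(f,\eta)$ be the largest size of a subset of $\mathbb R^m$ whose pairwise Hellinger distances exceed $\eta$.

### 2.2 Topological preliminaries

Homology is taken over a field, and $\operatorname{Sd}$ denotes barycentric subdivision. Maps $U(a)\to V(a)\to U(a+\epsilon)$ of persistence modules form an *interleaving* if they commute with the structure maps and both composites are structure maps. By the stability theorem [8], the number of bars of $V$ longer than $\epsilon$ is then at most the number of bars of $U$.

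### 2.3 Random walls

Put $d=m+1$. For $\xi=(x,t)\in\mathbb R^d$, let $\lambda_i(\xi)=e^{\ell_i(x)+t}$, so that $\lambda(\xi)$ is a multiple of $p(x)$. The *wall* $(i,s)$ is the hyperplane $\{\lambda_i=s\}$. It lies *below* $\xi$ if $s<\lambda_i(\xi)$.

We draw sets $\Pi$ of walls from Poisson processes on $\{1,\dots,N\}\times(0,\infty)$ with bounded intensity. We work inside a region $B$ that is either a box or the product of a simplex with $\mathbb R$. Almost surely the arrangement is simple, meaning that the walls and facets of $B$ through any point have independent normals.

Let $P(\Pi)$ be the polyhedron of points of $B$ with no wall below them. Each index $i$ supplies at most one of its facets. Its upper boundary projects to a power diagram with random powers, as in the Gumbel perturbation method [21].

We use the Mecke formula [18]. If $\mu$ is the intensity measure and $G\ge0$, then

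$$\mathbb E\sum_{H_1,\dots,H_k\in\Pi\text{ distinct}}G(H_1,\dots,H_k;\Pi\setminus\{H_1,\dots,H_k\})=\int\mathbb E\,G(H_1,\dots,H_k;\Pi)\,d\mu^k.$$

## 3 Landmarks and complexes without a cutoff

### 3.1 Landmark selection

For a probability vector $q$, define a weighted Gaussian with center $\sum q_ix_i$ by

$$\log g_q(x)=-\|x\|^2/2+\sum_iq_i(\ell_i(x)-\log q_i).$$

Then

$$\log\big(f(x)/g_q(x)\big)=\mathrm{KL}(q\|p(x)),\tag{3}$$

which is nonnegative and convex in $x$.

The choice $q=p(y)$ gives the function $\operatorname{GaussFit}(f,y)$ of [6]. Its center lies in the relative interior of the convex hull of the data. Unless the data is a single point, finitely many such fits therefore cannot satisfy (1) at infinity. We repair this by discarding some terms before fitting.

**Lemma 3.1.** *Let $y\in\mathbb R^m$ and $\eta\le c$. There is a set $I\subset\{1,\dots,N\}$ such that the vector $q$ obtained by conditioning $p(y)$ on $I$ satisfies*

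$$\mathrm{KL}(q\|p(x))\le C\eta^2\quad\text{whenever }\operatorname{hel}(x,y)\le\eta.$$

*Proof.* There are finitely many choices of $I$, so it suffices to treat a finite set $A$ of such points $x$. Write $p=p(y)$ and $\psi_x(i)=\log(p_i(x)/p_i)$. Each $\psi_x$ is an affine function of $x_i$, so these vectors span a space of dimension at most $d$. Choose among them a basis $\psi^1,\dots,\psi^k$ spanning the largest volume. By Cramer's rule, every $\psi_x$ with $x\in A$ is a combination of these with coefficients in $[-1,1]$.

Let $I=\{i:|\psi^j(i)|\le1\text{ for all }j\}$. We have

$$\sum_ip_i(e^{\psi_x(i)/2}-1)^2\le\eta^2,$$

and $(e^{u/2}-1)^2\ge1/7$ for $|u|\ge1$. Hence $p(I^c)\le7d\eta^2\le1/2$. The triangle inequality in $\ell^2(I^c)$ then shows that $p(x)$ also gives mass at most $C\eta^2$ to $I^c$.

On $I$ we have $|\psi_x|\le d$, so $e^{\psi_x}-1-\psi_x\le C(e^{\psi_x/2}-1)^2$. Therefore

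$$-\sum_{i\in I}p_i\psi_x(i)\le C\eta^2+\sum_{i\in I}(p_i-p_i(x))\le C\eta^2.$$

The lemma follows, because $\mathrm{KL}(q\|p(x))=-\log p(I)-p(I)^{-1}\sum_{i\in I}p_i\psi_x(i)$. □

**Proposition 3.1.** *For every $f$ and $0<\epsilon\le1$,*

$$\operatorname{Pack}(f,2\sqrt\epsilon)\le n(f,\epsilon)\le\operatorname{Pack}(f,c\sqrt\epsilon).$$

*Proof.* For the upper bound, take a maximal set of points at pairwise distances greater than $c\sqrt\epsilon$, and apply Lemma 3.1 at each one. By (3), the maximum of the resulting Gaussians satisfies (1).

For the lower bound, suppose $\exp(\ell(x)-\|x\|^2/2)\le f(x)$ with $\ell$ affine. By (3),

$$\inf_x\max_q\Big(\sum_iq_i(\ell_i(x)-\log q_i)-\ell(x)\Big)\ge0.$$

The expression is affine in $x$, and concave and continuous in $q$ on a compact simplex. By the minimax theorem, a single $q$ makes it nonnegative for all $x$. We may thus assume that every Gaussian in (1) has the form $g_q$. By (2) and (3), any two points at which $f\le e^\epsilon g_q$ are at distance at most $2\sqrt\epsilon$. □

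### 3.2 A weighted upper bound theorem

The next lemma applies Cauchy–Schwarz to Seidel's proof of the asymptotic upper bound theorem [24]. The shadow inequality used for odd $d$ is of Grünbaum–Kalai–Sarkaria type. Its derivation from the hard Lefschetz theorem goes back to Kalai; see [1].

**Lemma 3.2.** *Give each facet $H$ of a simple $d$-polytope a weight $0\le\omega(H)\le\bar\omega$, and let $W=\sum_H\omega(H)^2$. Then, summing over vertices,*

$$\sum_v\prod_{H\ni v}\omega(H)\le\begin{cases}CW^{d/2}&d\text{ even},\\ C\bar\omega\,W^{(d-1)/2}&d\text{ odd}.\end{cases}$$

*Proof.* Let $\Sigma_j$ be the family of $j$-element sets of facets with a common point. Write $\omega_I=\prod_{H\in I}\omega(H)$ and $W_j=\sum_{I\in\Sigma_j}\omega_I^2$, so that $W_j\le W^j$.

Choose a generic height function. Each edge at a vertex $v$ leaves exactly one of the $d$ facets through $v$. Let $I(v)$ consist of the facets left by descending edges, and $J(v)$ of the others. Then $v$ is the lowest vertex of $\bigcap I(v)$ and the highest vertex of $\bigcap J(v)$. Both $I$ and $J$ are therefore injective, and

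$$\sum_v\omega_{I(v)}\omega_{J(v)}\le\sum_{j=0}^d\sqrt{W_jW_{d-j}}.$$

This settles even $d$. For odd $d$, it suffices to show that $W_j\le C\bar\omega^2W_{j-1}$ when $j>d/2$.

By Stanley's theorem [25], the face ring of the boundary of the dual simplicial polytope has $d+1$ linear forms modulo which it vanishes in all degrees above $d/2$. The same is true of every graded quotient.

Given $\mathcal J\subset\Sigma_j$, let $A$ be the face ring of the subcomplex it generates, and let $\partial\mathcal J$ be the family of $(j-1)$-element subsets of its members. Every nonzero monomial of degree $j-1$ is supported in a member of $\partial\mathcal J$. Hence

$$|\mathcal J|\le\dim A_j\le(d+1)\dim A_{j-1}\le C|\partial\mathcal J|.$$

By Hall's theorem, we can assign to each $J\in\Sigma_j$ a subset $J'\in\Sigma_{j-1}$ so that no subset is used more than $C$ times. Since $\omega_J\le\bar\omega\,\omega_{J'}$, the claim follows. □

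### 3.3 Packing the posteriors

In this subsection and the next, $L=\log(2+\min(N,\eta^{-2}))$.

**Proposition 3.2.** *For $0<\eta\le1$, the number $\operatorname{Pack}(f,\eta)$ is at most $CN^{(m+1)/2}\eta^{-m}$ if $m$ is odd, and at most $CN^{m/2}\eta^{-m}L^{m/2+1}$ if $m$ is even.*

*Proof.* Put $\delta=\eta/(4d+2)$, and define

$$\phi(s)=\sqrt{1+s/\delta^2}-1,\qquad D(\xi,\xi')=\sum_i|\phi(\lambda_i(\xi))-\phi(\lambda_i(\xi'))|.$$

We have $\sqrt s=\delta\sqrt{\phi^2+2\phi}$. The right side is an increasing concave function of $\phi$ vanishing at zero, so it is subadditive. Consequently

$$\big\|\sqrt{\lambda(\xi)}-\sqrt{\lambda(\xi')}\big\|_2\le\delta\sqrt{D^2+2D}\le\delta\,(D(\xi,\xi')+1).\tag{4}$$

Let $\mathcal P$ be a set with pairwise Hellinger distances greater than $\eta$, and put $R(x)=\sum_i\phi(p_i(x))$. Since $\phi$ is subadditive and $\phi(s)\le\min(\sqrt s/\delta,s/2\delta^2)$,

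$$1/2\le\delta R(x)\le\min(\sqrt N,1/2\delta).$$

Split $\mathcal P$ into classes $\mathcal P_\rho$ on which $\rho/2\le\delta R<\rho$. Here $\rho$ runs over the powers of two between $1$ and $\min(2\sqrt N,1/\delta)$. Fix one class.

*Step 1: lifting.* Above each $x\in\mathcal P_\rho$, consider the points with $\lambda=\theta p(x)$ for $1\le\theta\le2$. From $s\phi'(s)\ge\phi(s)/2$, two of them are at $D$-distance at least $R(x)|\theta-\theta'|/4$. We can therefore choose $c\rho/\delta$ or more of them at pairwise $D$-distances greater than $4d$.

Points above different members of $\mathcal P$ are also at $D$-distance greater than $4d$. This follows from (4), because projection onto the unit ball is 1-Lipschitz. We obtain a separated set $\Xi$ with $|\Xi|\ge c\rho\delta^{-1}|\mathcal P_\rho|$. Choose a box $B$ with $\Xi$ in its interior.

*Step 2: moving to vertices.* Let $\Pi$ have intensity $\phi'(s)\,ds$ for each index, so that $D(\xi,\xi')$ is the measure of the walls separating $\xi$ from $\xi'$. For $\xi\in\Xi$, let $v_\Pi(\xi)$ be the lexicographically first vertex of its cell in $B$. By the Mecke formula,

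$$\mathbb E\,D(\xi,v_\Pi(\xi))=\mathbb E\,\#\{H\in\Pi:H\text{ separates }\xi\text{ from }v_{\Pi\setminus H}(\xi)\}\le d.$$

Indeed, deleting such a wall changes the first vertex, so the wall passes through $v_\Pi(\xi)$. This is a Poisson form of the sampling lemma [16].

With probability at least $1/2$, the vertex $v_\Pi(\xi)$ is thus within $D$-distance $2d$ of $\xi$. The vertices for which this happens are distinct. By (4) and the choice of $\delta$, they lie in

$$\mathcal R=\Big\{\xi\in B:\ \sum_i\lambda_i\le4,\quad\sum_i\phi(\lambda_i)\le3\rho/\delta\Big\}.$$

Hence $|\Xi|\le2E$, where $E$ is the expected number of vertices of the arrangement in $\mathcal R$.

*Step 3: passing to a polytope.* Let $\Pi'$ have intensity $\phi'(s)\,ds/\omega(s)$ on $0<s\le4$, where

$$\omega(s)=\frac1{\delta(\rho^{-1}+\sqrt s)}.$$

Give the wall $(i,s)$ weight $\omega(s)$, and give the facets of $B$ weight $1$. All weights are at most $\rho/\delta$.

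Since $\phi'/\omega\le(\delta/\rho)\phi'+1/2$, a point of $\mathcal R$ has on average at most $5$ walls of $\Pi'$ below it. It therefore lies in $P(\Pi')$ with probability at least $e^{-5}$. Apply the Mecke formula to the walls through a vertex. The weights cancel the change of intensity, and we get

$$E\le e^5\,\mathbb E\sum_{v\text{ vertex of }P(\Pi')}\ \prod_{H\ni v}\omega(H).\tag{5}$$

The sum of $\omega^2$ over $\Pi'$ has mean

$$N\int_0^4\omega\phi'\,ds\le\frac N{\delta^2}\int_0^2\frac{du}{\rho^{-1}+u}=\frac N{\delta^2}\log(1+2\rho)=:W_*.$$

Each summand is at most $\rho^2/\delta^2\le4W_*$, so the $j$th cumulant of this Poisson sum is at most $4^{j-1}W_*^j$. In Lemma 3.2 we therefore have $\mathbb EW^{\lfloor d/2\rfloor}\le CW_*^{\lfloor d/2\rfloor}$.

Combining the three steps with that lemma gives

$$|\mathcal P_\rho|\le\begin{cases}C\rho^{-1}\big(N\log(1+2\rho)\big)^{(m+1)/2}\delta^{-m}&m\text{ odd},\\ C\big(N\log(1+2\rho)\big)^{m/2}\delta^{-m}&m\text{ even}.\end{cases}$$

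In the first case the sum over $\rho$ converges. In the second, there are at most $CL$ classes, and $\log(1+2\rho)\le CL$ in each. □

### 3.4 The plane

For $m=2$, Proposition 3.2 has one logarithm too many. We remove it by treating the motion of a group of terms separately from the motion within the group.

**Proposition 3.3.** *If $m=2$ and $0<\eta\le1$, then $\operatorname{Pack}(f,\eta)\le CN\eta^{-2}L$.*

*Proof.* Collinear data is covered by the case $m=1$, so assume the data spans the plane. Put $\delta=\eta/4$. The closed Hellinger $\delta$-balls about the points of an $\eta$-separated set are disjoint.

*Step 1: unbounded balls.* If the ball about $x$ is unbounded in $\mathbb R^2$, then $p(x)$ is within $\delta$ of a limit of posteriors at infinity. Such a limit is supported on an edge of the convex hull, and is a limit of posteriors of the terms on that edge. Each term lies on at most two edges. By the case $m=1$, all these limits are covered by $CN/\delta$ balls of radius $\delta$. So at most $CN/\delta$ of our balls are unbounded.

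*Step 2: bounded balls.* For $y\in\mathbb R^2$, write $p=p(y)$ and $z=\sum p_ix_i$. Define the symmetric convex set

$$Z(y)=\Big\{\delta^{-2}\sum_ip_i\chi_i(x_i-z):\ |\chi_i|\le1,\ \sum_ip_i\chi_i^2\le\delta^2\Big\}.$$

We claim that $\int\operatorname{area}Z(y)\,dy\ge c$ over each bounded ball. Let $x$ be its center, and set

$$T_x(y)=\delta^{-2}\sum_i\frac{(p_i(y)-p_i(x))^2}{p_i(y)+p_i(x)},$$

so that $\operatorname{hel}(x,y)^2\le\delta^2T_x(y)\le2\operatorname{hel}(x,y)^2$. We have $\nabla p_i=p_i(x_i-z)$, and the $u$-derivative of $(u-v)^2/(u+v)$ is at most $3|u-v|/(u+v)$ in absolute value. It follows that $\nabla T_x\in3Z$ wherever $T_x\le1$.

For a regular value $s\in(1/2,1)$, the compact set $\{T_x\le s\}$ has a boundary curve $\Gamma$ enclosing $x$. Pick $x'\in\Gamma$, so that $\operatorname{hel}(x,x')\ge\delta/2$. If all of $\Gamma$ were within distance $c_1\delta$ of $x'$, then Lemma 3.1, the convexity of (3), and (2) would give $\operatorname{hel}(x,x')\le Cc_1\delta$. This is impossible for small $c_1$.

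Thus $T_{x'}$ increases from $0$ to some constant $c$ along an arc of $\Gamma$ on which $T_{x'}\le1$. On that arc, $|\det(\nabla T_x,\nabla T_{x'})|\le C\operatorname{area}Z$, and so

$$\int_\Gamma\frac{\operatorname{area}Z}{\|\nabla T_x\|}\ge c.$$

The coarea formula proves the claim. It remains to show that

$$\int_{\mathbb R^2}\operatorname{area}Z(y)\,dy\le CN\delta^{-2}L.\tag{6}$$

*Step 3: grouping the terms.* Let $K=\lceil\log_2(1/\delta)\rceil$. At a point $y$, let $G_j=\{i:4^{-j-1}<p_i\le4^{-j}\}$ for $0\le j<K$, and $G_K=\{i:p_i\le4^{-K}\}$. Define an integer $l_j\ge1$ and a number $\kappa_j\in[1/2,N]$ by

$$2^{-l_j}<\sum_i\min(p_i,4^{-j})\le2^{1-l_j},\qquad\kappa_j=4^j2^{-l_j}.$$

The terms with $p_i>2/\kappa_j$ contribute at most $2^{-l_j-1}$ to this sum, and none of them is in $G_j$. Delete them and normalize, to obtain a probability vector $\nu_j$ on the data with mean $z_j$. Note that $\nu_0=p$.

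For $\chi$ as in the definition of $Z$, and $i\in G_j$, we have $|\chi_i|\le2^{j+1}\delta$ and $p_i\le2^{1-l_j}\nu_j(i)$. By Cauchy–Schwarz, $|\sum_{i\in G_j}p_i\chi_i|\le2\delta\,2^{-l_j/2}$. Writing $[v]$ for the segment from $-v$ to $v$, we find

$$Z\subset\frac4\delta\sum_{j=0}^K2^{-l_j/2}\Big(\sqrt{\kappa_j}\sum_i\nu_j(i)[x_i-z_j]+[z_j-z_0]\Big).$$

The area of $\sum[v_a]$ is $4\sum_{a<b}|\det(v_a,v_b)|$. Let $A_{\alpha\beta\gamma}(y)$ be the expected area of a triangle with independent vertices drawn from $\nu_\alpha,\nu_\beta,\nu_\gamma$. By Jensen's inequality we may replace the means by independent samples, which gives

$$\operatorname{area}Z\le\frac C{\delta^2}\sum_{j,k}2^{-(l_j+l_k)/2}\Big(\sqrt{\kappa_j\kappa_k}\min(A_{jjk},A_{kkj})+\sqrt{\kappa_j}(A_{jjk}+A_{jj0})+A_{jk0}\Big).\tag{7}$$

*Step 4: integrating.* Fix $j,k,l,l'$, and let $\Omega$ be the set on which $l_j=l$ and $l_k=l'$. We claim that for $\alpha,\beta,\gamma\in\{0,j,k\}$,

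$$\int_\Omega A_{\alpha\beta\gamma}\,dy\le C(ll')^3N(\kappa_\alpha^{-1}+\kappa_\beta^{-1}).\tag{8}$$

Take three independent processes of walls. The first has intensity

$$\frac{2^{l_\alpha}}{l_\alpha}\min(s,4^{-\alpha})\frac{ds}s,\qquad0<s\le4/\kappa_\alpha,$$

and the other two are defined likewise from $\beta$ and $\gamma$. The first has on average at most $4N/\kappa_\alpha$ walls. At a point with $\lambda=\theta p(y)$, $y\in\Omega$ and $1\le\theta\le2$, each process has on average at most $16$ walls below. At such a point, the intensity of the first process with respect to $ds/s$, evaluated at $s=\lambda_i$, is at least $\nu_\alpha(i)/2l_\alpha$.

Consider the polytope cut out of a box by all three processes, and count its vertices that lie on one wall of each. The Jacobian of $(y,t)\mapsto(\log\lambda_{i_1},\log\lambda_{i_2},\log\lambda_{i_3})$ is twice the area of the triangle $x_{i_1}x_{i_2}x_{i_3}$. By the Mecke formula, the lower limit of the expected count as the box grows is at least $c(ll')^{-3}\int_\Omega A_{\alpha\beta\gamma}$.

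Each such vertex lies on an edge of the polytope cut out by the first two processes, and an edge carries at most two of them. Euler's formula now gives (8).

Substitute (8) into (7). For fixed $l,l'$, the inner sum is at most

$$C(ll')^3N\sum_{j,k}\Big(\frac{\sqrt{\kappa_j\kappa_k}}{\max(\kappa_j,\kappa_k)}+\frac1{\sqrt{\kappa_j}}+\frac1{\kappa_j}+\frac1{\kappa_k}\Big).$$

Here $\kappa_j$ and $\kappa_k$ run through geometric progressions in $[1/2,N]$ with at most $K+1$ terms, hence with at most $CL$ terms. Each of the four expressions has a bounded sum in one of the two indices, so the double sum is at most $CL$. Finally, $\sum_{l,l'}(ll')^32^{-(l+l')/2}$ converges. This proves (6). □

Propositions 3.1–3.3 give the upper bounds in Theorem A.

### 3.5 A density filtered complex

Fix an $m$-simplex $\Delta$ containing the data. Moving a point straight toward its nearest point in $\Delta$ decreases its distance to every $x_i$. Each superlevel set thus deformation retracts onto its intersection with $\Delta$, and we may work there.

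For a simplex $\sigma\subset\Delta\times\mathbb R$, put

$$M(\sigma)=\sum_i\max_\sigma\lambda_i,\qquad V(\sigma)=\sum_i\min_\sigma\lambda_i,\qquad r(\sigma)=M(\sigma)/V(\sigma).$$

The following is an exponential decay argument in the manner of [9].

**Lemma 3.3.** *There is a piecewise affine function $t:\Delta\to\mathbb R$ whose graph has a triangulation $\mathcal T$ with*

$$\sum_{\dim\sigma=m}r(\sigma)^m\le CN^{\lceil m/2\rceil}.$$

*Proof.* Draw walls in $\Delta\times\mathbb R$ with intensity $\theta\,ds$. Triangulate the bounded faces of the arrangement inductively, coning each from its lexicographically first vertex.

For an $m$-simplex $\sigma$ lying in a wall, let $S$ be the set of walls through its vertices, so that $|S|\le b:=d^2$. Whether a vertex is first in a face depends only on the walls through that vertex. The pair $(\sigma,S)$ therefore occurs exactly when $S\subset\Pi$, it occurs in the arrangement of $S$ alone, and no other wall meets $\sigma$.

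The walls meeting $\sigma$ have measure $\theta(M-V)$, and those entirely below it have measure $\theta V$. Let $j(\sigma)$ be the number of the latter in $\Pi$. The Mecke formula gives a measure $\mathfrak m$ on pairs $(\sigma,S)$, independent of $\theta$, such that

$$\mathbb E\sum_{\sigma:\,j(\sigma)=j}G(\sigma)=\int G\,\theta^{|S|}e^{-\theta M}\frac{(\theta V)^j}{j!}\,d\mathfrak m.\tag{9}$$

If $j(\sigma)=0$, each vertex of $\sigma$ has at most $b$ walls below it. There are at most $CN^{\lceil m/2\rceil}$ such vertices. To see this, retain each wall with probability $1/2$. Each such vertex becomes a vertex of the resulting polyhedron with probability at least $2^{-b-d}$. That polyhedron has at most $N+d$ facets, so the upper bound theorem applies.

Each simplex comes from a flag of faces starting at one of its vertices, and a vertex starts at most $C$ flags. Taking $\theta=1/2$, $j=0$ and $G=1$ in (9), we obtain

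$$\int e^{-M/2}\,d\mathfrak m\le CN^{\lceil m/2\rceil}.$$

Now take $\theta=1$, and let $t(x)$ be the height of the $(b+m+1)$st wall from the bottom over $x$. The $m$-simplices of its graph have $m\le j(\sigma)\le b+m$. For these $j$,

$$r^mV^je^{-M}\le M^je^{-M}\le Ce^{-M/2}.$$

By (9), the required bound holds in expectation. □

*Proof of the upper bound in Theorem B.* We identify $\mathcal T$ with its projection to $\Delta$.

*Step 1: cutting the simplices.* On $\tau\in\mathcal T$, with barycentric coordinates $\beta_v$, write

$$\lambda_i=\big(\max_\tau\lambda_i\big)\prod_ve^{-u_{iv}\beta_v},\qquad u_{iv}\ge0.$$

Cut $[0,1]$ at no more than $Cr(\tau)/\epsilon$ values, so that each decreasing function $\beta\mapsto\sum_i(\max_\tau\lambda_i)e^{-u_{iv}\beta}$ varies by at most $\epsilon V(\tau)/d$ between cuts. Add the cut values of all faces of $\tau$. This preserves the bound, since $r$ does not increase on passing to a face.

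Let $\mathcal S_\tau$ be the subdivision of $\tau$ obtained by cutting every $\beta_v$ at these values. It has at most $C(r(\tau)/\epsilon)^m$ closed faces, and a point lies in at most $C$ of them. On each face, $\sum\lambda_i=e^{F+t}$ is at least $V(\tau)$ and varies by at most $\epsilon V(\tau)$. Thus $F+t$ varies by at most $\epsilon$ there.

*Step 2: gluing.* Neighboring subdivisions need not agree. However, if $\tau\subset\tau'$, then $\mathcal S_{\tau'}$ refines $\mathcal S_\tau$ on $\tau$. Consider the convex cells

$$Q\times|\gamma|\subset\Delta\times|\operatorname{Sd}\mathcal T|,$$

where $\gamma=(\tau_0\subsetneq\dots\subsetneq\tau_k)$ is a simplex of $\operatorname{Sd}\mathcal T$ and $Q$ is a face of $\mathcal S_{\tau_0}$. Their relative interiors are disjoint, and by refinement the boundary of each is a union of others. Coning from interior points triangulates their union by a complex $X$.

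The simplices of $X$ are chains of cells. To specify one, choose an $m$-simplex $\sigma\in\mathcal T$ containing every $\tau$ involved. There are then at most $C$ choices for the simplices $\gamma$, at most $C(r(\sigma)/\epsilon)^m$ for the smallest face $Q$, and at most $C$ for the faces containing it. By Lemma 3.3, $X$ has at most $CN^{\lceil m/2\rceil}\epsilon^{-m}$ simplices.

The projection $\pi:|X|\to\Delta$ has as its fibers the dual blocks of $\mathcal T$, which are cones. By the Vietoris–Begle theorem, it induces a homology isomorphism over each sublevel set of $w=-\log f$. All these sets are compact and subanalytic, so singular homology may be used.

*Step 3: filtering.* Let $\tilde F$ interpolate $F\circ\pi$ linearly between the vertices of $X$. Convexity and Step 1 give $0\le\tilde F-F\circ\pi\le\epsilon$. The function

$$\tilde w=\|\pi\|^2/2-\tilde F+\epsilon$$

is convex on each simplex and satisfies $w\circ\pi\le\tilde w\le w\circ\pi+\epsilon$.

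For $\tau\in X$, choose a minimizer $q_\tau$ of $\tilde w$ on the closed simplex $\tau$. Let $Y(a)$ be the full subcomplex of $Y=\operatorname{Sd}X$ on the vertices with $\tilde w(q_\tau)\le a$. As in [3, 6], extend $\tau\mapsto q_\tau$ linearly to a map $|Y(a)|\to\{\tilde w\le a\}$.

For every $\tau$, this sends $Y(a)\cap\operatorname{Sd}\tau$ into $\tau\cap\{\tilde w\le a\}$. Either both are empty, or the first is a cone and the second is convex. Mayer–Vietoris induction over the simplices of $X$ shows that the map is a homology isomorphism, compatibly with increasing $a$. The inclusions

$$\{\tilde w\le a\}\subset\pi^{-1}\{w\le a\}\subset\{\tilde w\le a+\epsilon\}$$

give the interleaving. □

## 4 Extremal examples

All examples in Sections 4.1–4.3 have equal weights. By Proposition 3.1, the lower bounds in Theorem A require only finitely many posteriors at pairwise distances greater than $2\sqrt\epsilon$. This is an open condition, so we may use limits in the parameters of $f$.

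### 4.1 Delaunay triangulations

There are sets of $N$ points in general position whose Delaunay triangulation has at least $cN^{\lceil m/2\rceil}$ simplices of dimension $m$ [17, 23]. Let $o$ be the circumcenter of one of these simplices. At $x=o+h^2y$, the posterior is proportional to

$$\exp\big(-\|o-x_i\|^2/2h^2+\langle y,x_i\rangle\big).$$

Letting $h\to0$ and varying $y$, we obtain every positive probability vector on the vertices of that simplex.

Among the vectors with all $d$ entries at least $1/2d$, we can choose $c\epsilon^{-m/2}$ at pairwise distances greater than $2\sqrt\epsilon$. Vectors from different simplices are at distance at least $d^{-1/2}$. This proves the lower bound in Theorem A for odd $m$.

### 4.2 Points on hyperbolas

Let $m$ be even and $n=\lfloor2N/m\rfloor$. Split $\mathbb R^m$ into $m/2$ coordinate planes, and in each place the points

$$(-T^i,-T^{-i}),\qquad1\le i\le n.$$

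At $x=h^2y$, as $h\to\infty$, the posterior becomes proportional to $\exp(-T^iu-T^{-i}v)$, where $(u,v)$ are the coordinates of $y$ in the relevant plane.

To an interval $[\alpha,\beta]\subset[0,n]$ of length at least $2$, associate the weights $w_i=\operatorname{length}([i-1,i]\cap[\alpha,\beta])$. Let $i_0<i_1$ be the first and last indices of positive weight, and take

$$u=T^{-i_1}(T^{-1/2}-\log w_{i_1}),\qquad v=T^{i_0}(T^{-1/2}-\log w_{i_0}).$$

As $T\to\infty$, we have $\exp(-T^iu-T^{-i}v)\to w_i$ for every $i$. Choosing one interval in each plane thus gives a vector $w$ for which $w/\|w\|_1$ is a limit of posteriors.

If two of these are at Hellinger distance $\eta$, then

$$\|w-w'\|_\infty\le4\eta\sqrt{\|w\|_1}.\tag{10}$$

To see this, put $\theta=\sqrt{\|w\|_1/\|w'\|_1}$ and $\tau=\eta\sqrt{\|w\|_1}$. Then $|\sqrt{w_i}-\theta\sqrt{w_i'}|\le\tau$ for every $i$. Both vectors have largest entry $1$, so $|1-\theta|\le\tau$, and (10) follows.

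Let $\gamma$ be the smallest integer power of two exceeding $8\sqrt{3m\epsilon/2}$. For every $j\ge0$ with $2^j\gamma\le1$ and $6\cdot4^j\le n$, use the intervals whose endpoints are multiples of $2^j\gamma$ and whose lengths lie in $[2\cdot4^j,3\cdot4^j]$. There are at least $n/2\gamma^2$ in each plane. This gives at least $c(N/\epsilon)^{m/2}$ vectors for each $j$, and there are at least $cL$ values of $j$.

Take two distinct vectors $w,w'$ from scales $j\le j'$. Their entries are multiples of $2^j\gamma$, and $\|w\|_1\le(3m/2)4^j$. By (10), their distance is at least $\gamma/(4\sqrt{3m/2})>2\sqrt\epsilon$. This completes the proof of Theorem A. □

### 4.3 Long bars

Edelsbrunner and Pach [15] construct $N$ points in $\mathbb R^m$ whose union of balls, at some radius, has a Betti number at least $cN^{\lceil m/2\rceil}$. The function $\operatorname{dist}(x)^2=\min_i\|x-x_i\|^2$ then has that many bars of positive length. With $a_i=1/N$,

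$$0\le-\log f(x)-\operatorname{dist}(x)^2/2h^2\le\log N.$$

By stability, $-\log f$ has that many bars longer than any prescribed $\epsilon$ once $h$ is small. This completes the proof of Theorem B. □

### 4.4 Random sparse polynomial systems

For exponents $x_1,\dots,x_N\in\mathbb R^m$ and numbers $\sigma_i>0$, consider the system

$$\sum_{i=1}^N\zeta_{ji}\,\sigma_iX^{x_i}=0,\qquad j=1,\dots,m,$$

with independent standard Gaussian $\zeta_{ji}$. Let $E_m(N)$ be the supremum, over the $x_i$ and $\sigma_i$, of the expected number of nondegenerate solutions in $(0,\infty)^m$. Bürgisser, Ergür and Tonelli-Cueto [4] bound this expectation for polynomial systems by $2^{1-m}\binom Nm$.

**Corollary 4.1.** *For fixed $m$ and large $N$, the quantity $E_m(N)$ has order $N^{(m+1)/2}$ if $m$ is odd, and $N\log N$ if $m=2$. For even $m\ge4$,*

$$cN^{m/2}\log N\le E_m(N)\le CN^{m/2}(\log N)^{m/2+1}.$$

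*Proof.* We may assume the exponents affinely span $\mathbb R^m$, since otherwise every solution is degenerate. Substitute $X=e^{x/2}$ and choose the weights of $f$ so that $e^{\ell_i(0)}=\sigma_i^2$. By the Edelman–Kostlan formula [13], the expectation is a constant depending on $m$ times the volume of the injectively immersed manifold $\sqrt{p(\mathbb R^m)}$.

This volume is at most $C\liminf_{\eta\to0}\eta^m\operatorname{Pack}(f,\eta)$. Propositions 3.2 and 3.3 give the upper bounds.

For the lower bounds, the limits in Sections 4.1 and 4.2 are smooth on compact sets of parameters, so volumes converge there. In Section 4.1, each simplex contributes volume at least $c$. In Section 4.2, fix $i_0,i_1$ in each plane with $2\cdot4^j\le i_1-i_0\le3\cdot4^j$, and let the $m$ end weights range over $[1/3,2/3]$. By (10), this piece has volume at least $c4^{-jm/2}$. There are at least $c(N4^j)^{m/2}$ disjoint pieces for each of $c\log N$ values of $j$. □

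## 5 Conclusions and future directions

In fixed dimension and at fixed relative accuracy, the entire landscape of a sum of $N$ Gaussians with a common scale has the same worst-case complexity as a union of $N$ balls. Several questions remain.

- For even $m\ge4$, we expect the lower bound in Theorem A, with one logarithm, to be the correct order. We have proved this only for $m=2$.
- In the plane, a generic alpha complex has size linear in its number of landmarks, so Theorem A also gives its optimal size. In higher dimensions, can the complex of Theorem B be chosen to be an alpha complex?
- We do not claim that the factor $\epsilon^{-m}$ in Theorem B is optimal. For the number of bars, a power of $\log(1/\epsilon)$ may suffice.
- Our results bound sizes rather than running times. It would be useful to compute the trimmed fits of Lemma 3.1 in time close to their number.
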